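# Universality of Feedback and Local Plasticity, One Synapse at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that learn through feedback connections and local synaptic rules offer a biologically motivated alternative to backpropagation. Lindsey and Litwin-Kumar showed that such networks can approximate any learning algorithm. However, their proof must write a discretized training set into a long product of plastic matrices and then decode it. We give a one-page proof that never reconstructs the training set. A single synapse, under either Hebb's or Oja's rule, can count how often a chosen example occurs. This suffices to tell any two training sets apart, and a classical argument with maxima and minima finishes the proof. The resulting network has one plastic layer and works under both rules. The proof uses no discretization, no matrix algebra and no universal approximation theorem.

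## 1 Introduction

A local plasticity rule changes a synapse using only its weight and the activities of the two neurons it joins. One might expect this to limit the learning procedures a network can carry out. Lindsey and Litwin-Kumar [7] showed that it does not. Given suitable initial weights and feedback pathways, a ReLU network trained online by Hebb's or Oja's rule can imitate any map from a training set and a test input to a prediction.

However, their argument is intricate, because it makes the whole training set recoverable from one forward pass. Much less is needed. We proceed in three steps: (1) use one plastic synapse to distinguish two given training sets, (2) observe that networks placed side by side learn independently, so that fixed layers can take the maximum or minimum of their predictions, and (3) use compactness to assemble an approximation from networks that are each correct at just two points.

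## 2 Related Work

Finn and Levine [2] proved that a deep network followed by a gradient step can approximate any continuous, order-independent learning algorithm on a compact domain. They also suggested that viewing the update as a kernel sum might give a more efficient proof. Lindsey and Litwin-Kumar [7] adapted their construction to local plasticity, and theirs is the only earlier proof of this theorem that we know. It divides the input space into $J$ cells, stacks $J^2$ plastic layers, and expands the product of the updated matrices to first order. Block matrices, perturbed to be invertible, then arrange for the result to hold a decodable table of counts. The universal approximation theorem supplies the encoder and decoder. We keep several ideas from that proof: counting examples, clamping the postsynaptic neuron to the feedback while shielding the presynaptic neuron, and treating both rules together through weak updates.

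A second body of work proves universality by separating points. Sums of features are a standard representation of sets [11]. The Stone–Weierstrass theorem has been applied to pooled features by Pevný and Kovařík [9] and to transformers by Furuya et al. [3], who, as we do, separate the queries first and the contexts second.

Our third step is the classical proof of the lattice form of that theorem, known as the Kakutani–Krein theorem [5, 10]. Anil et al. [1] applied a version of it to Lipschitz networks by running networks side by side, and Furuya et al. [4] applied one to Lipschitz transformers. We claim no novelty for this argument, and write it out so that the proof is self-contained.

## 3 Contributions

First, we reduce the universality theorem of [7] to an explicit estimate for one scalar weight, which replaces the entire construction described above. Second, we show that one plastic layer suffices at every accuracy, with an error bound that is uniform on compact sets. Third, we obtain three short variants, covering shared plasticity coefficients, single-layer feedback, and algorithms that depend on the order of the data. The main proof uses none of these variants.

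## 4 Method

We use the feedback and local plasticity (FLP) model of [7]. A network $\hat f(\cdot\,;\theta)$ has ReLU hidden layers, an affine output layer, feedforward weights $\theta$ and fixed biases. It processes a training example $(\mathbf x,\mathbf y)\in\mathbb R^n\times\mathbb R^d$ in three stages.

First, $\mathbf x$ is propagated forward. Next, the activity $\mathbf h_i$ of each layer is replaced by $(1-\beta_i)\mathbf h_i+\beta_i\varphi_i(\mathbf y)$, where the feedback pathway $\varphi_i$ is a fixed, possibly multilayer, ReLU network with rectified output. Finally, a synapse with weight $w$, presynaptic activity $a$ and postsynaptic activity $b$ is updated by

$$
w\leftarrow w+\alpha\,(ab-\lambda b^2w).
$$

Hebb's rule is $\lambda=0$ and Oja's rule [8] is $\lambda=1$. As in [7, Section 4.1], we may choose the initial weights, the feedback weights, a coefficient $\alpha$ for each synapse and a coefficient $\beta$ for each layer.

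A layer is *fixed* if all its synapses have $\alpha=0$, and *plastic* otherwise. We always take $\beta=1$ at the output of a plastic layer and $\beta=0$ elsewhere, and plastic layers are never adjacent. At a plastic synapse, $a$ is therefore the feedforward activity and $b$ is the feedback signal. With these choices the conventions considered in [7] all agree: $a$ may be read before or after feedback, and the rectification may come before or after the mixing.

### 4.1 Lifetimes and learning algorithms

A *lifetime* $e=((\mathbf x_1,\mathbf y_1),\dots,(\mathbf x_K,\mathbf y_K);\mathbf x^\star)$ consists of training examples and a test input. The network starts from $\theta$, processes the examples one at a time to reach weights $\theta'$, and predicts $\hat f(\mathbf x^\star;\theta')$.

The space of lifetimes is a disjoint union of Euclidean spaces, one for each $K$. A typical compact subset consists of all lifetimes with at most a given number of examples and with all data in a given closed box.

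Following [7], a *learning algorithm* is a map $f$ from lifetimes to $\mathbb R^d$ that ignores the order of the examples. It may depend on how often an example is repeated.

### 4.2 Universality

**Theorem.** *Let $f$ be a learning algorithm and let $\varepsilon>0$.*

*(i) Let $E$ be a compact set of lifetimes such that $f|_E$ is continuous. There is an FLP network with at most one plastic layer such that, under Hebb's rule and under Oja's rule,*

$$
\|\hat f(\mathbf x^\star;\theta')-f(e)\|_\infty<\varepsilon\qquad\text{for every } e\in E.
$$

*(ii) Let $f$ be merely Borel measurable, and let $e$ be drawn from any Borel probability distribution on lifetimes. There is such a network for which the inequality holds with probability at least $1-\varepsilon$.*

**Proof.** The argument is given in full in Appendix A.

The statement in [7] leaves the sense of approximation implicit. Part (i) is the sense used in [2], on which that proof is modeled. Compactness is implicit in [7] as well, since the proof there uses finitely many cells and discards terms that grow with $K$. Continuity is necessary for uniform approximation, because the prediction of an FLP network is continuous in $e$. Discontinuous algorithms are covered by part (ii), and also by part (i) whenever $E$ is finite.

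## 5 Analysis

The proof adapts easily to other requirements. The three statements below are proved in Appendix B.

### 5.1 Plasticity coefficients can be shared within layers

The model allows one coefficient per synapse, but the construction in [7] happens to use one per layer. That restriction can be met by placing our synapses in series.

**Proposition 1.** *If several plastic layers are allowed, the theorem holds with fully connected layers in which all synapses of a layer share one value of $\alpha$.*

### 5.2 Single-layer feedback is enough

The theorem in [7] permits multilayer feedback, whereas the experiments there use one rectified affine map. The latter is already universal.

**Proposition 2.** *The theorem holds with feedback of the form $\mathrm{ReLU}(\mathbf B\mathbf y-\mathbf c)$.*

### 5.3 One more synapse captures the order of the data

A continual learner may treat recent and old examples differently. A synapse that acts as a clock makes this possible.

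**Proposition 3.** *If two plastic layers are allowed, the theorem also holds for maps $f$ that depend on the order of the examples.*

## 6 Discussion

The universality of FLP networks rests on one property of plasticity: a synapse can count coincidences between a chosen input and a chosen label. Fixed layers do the rest.

### 6.1 Size of the construction

The proof obtains finitely many synapses by compactness and does not bound their number. Useful bounds would require quantitative assumptions on $f$.

### 6.2 Biological realism

Like the construction in [7], ours uses precisely tuned weights. It shows what FLP networks can represent, and does not show that meta-learning or evolution would find these weights.

## 7 Broader Impact

This work simplifies a known theoretical result, and we expect its use to be mainly expository.

## A Appendix: Universality Proof

We first prove (i) for a single coordinate of $f$, which we again call $f$. To treat both rules at once, we work on the compact set $Z=E\times\{0,1\}$ of pairs $z=(e,\lambda)$ and put $f(z)=f(e)$.

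Let $\mathcal F$ be the set of functions $z\mapsto\hat f(\mathbf x^\star;\theta')$ given by scalar-output networks with at most one plastic layer. These functions are continuous, since for each lifetime length they are finite compositions of continuous maps.

**Step 1: If $f(z)\ne f(z')$, then $g(z)\ne g(z')$ for some $g\in\mathcal F$.**

If the two test inputs differ, take a fixed network that outputs a coordinate in which they differ.

Otherwise they share a test input $\mathbf x^\star$. Since $f$ ignores order, some example $(\mathbf p,\mathbf q)$ occurs $m$ times in $z$ and $m'\neq m$ times in $z'$. Let $K$ be the larger of the two numbers of examples. Choose $0<t<1/(2K)$ smaller than every nonzero distance $\|\mathbf x-\mathbf p\|_1$ or $\|\mathbf y-\mathbf q\|_1$ among the examples $(\mathbf x,\mathbf y)$ of $z$ and $z'$. Define

$$
a(\mathbf x)=t+\mathrm{ReLU}\big(1-\|\mathbf x-\mathbf p\|_1/t\big),\qquad
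b(\mathbf y)=\mathrm{ReLU}\big(t-\|\mathbf y-\mathbf q\|_1\big).
$$

Fixed ReLU networks compute both exactly, because $|u|=\mathrm{ReLU}(u)+\mathrm{ReLU}(-u)$. Connect a neuron with activity $a(\mathbf x)$ to a neuron with zero bias and feedback $b(\mathbf y)$, through one synapse with $\alpha=1$ and initial weight $0$. Let the network output the activity of the second neuron.

On the examples of $z$ and $z'$ we have $a=t+\mathbf 1[\mathbf x=\mathbf p]$ and $b=t\,\mathbf 1[\mathbf y=\mathbf q]$. Each example therefore changes the weight by

$$
ab-\lambda b^2w\;=\;t\,\mathbf 1[(\mathbf x,\mathbf y)=(\mathbf p,\mathbf q)]\;+\;t^2(1-\lambda w)\,\mathbf 1[\mathbf y=\mathbf q].
$$

While $0\le w\le1$, the last term lies in $[0,t^2]$ and the whole change lies in $[0,2t]$. As $2Kt<1$, the weight never leaves $[0,1]$. Summing the changes and using $Kt^2<t$, the final weights for $z$ and $z'$ satisfy

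$$
mt\le w<(m+1)t,\qquad m't\le w'<(m'+1)t.
$$

Hence $w\ne w'$. The predictions $w\,a(\mathbf x^\star)$ and $w'a(\mathbf x^\star)$ then differ, because $a(\mathbf x^\star)\ge t>0$.

**Step 2: If $g,h\in\mathcal F$ and $c_0,c_1\in\mathbb R$, then $c_0+c_1g$, $\max(g,h)$ and $\min(g,h)$ lie in $\mathcal F$.**

The first claim only changes the output layer. For the others, use $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$ to pad the two networks and their feedback pathways with fixed identity layers, until their depths agree and their plastic layers line up. Place them side by side, giving every synapse between them weight $0$ and $\alpha=0$. Feedback depends only on $\mathbf y$, so each network learns exactly as it would alone. Fixed layers on top compute

$$
\max(g,h)=h+\mathrm{ReLU}(g-h),\qquad \min(g,h)=g-\mathrm{ReLU}(g-h).
$$

**Step 3: Some member of $\mathcal F$ is within $\varepsilon$ of $f$ everywhere on $Z$.**

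For all $z,z'\in Z$ there is a function $g_{z,z'}\in\mathcal F$ that equals $f$ at both points. Take a constant if $f(z)=f(z')$, and otherwise rescale and shift the function from Step 1.

Fix $z$. The open set $\{g_{z,z'}<f+\varepsilon\}$ contains $z'$, so finitely many of these sets cover $Z$. The minimum $h_z\in\mathcal F$ of the corresponding functions satisfies $h_z<f+\varepsilon$ on $Z$ and $h_z(z)=f(z)$.

The open set $\{h_z>f-\varepsilon\}$ contains $z$, so finitely many of these sets also cover $Z$. The maximum $h\in\mathcal F$ of the corresponding functions satisfies $f-\varepsilon<h<f+\varepsilon$ on $Z$.

Placing one such network for each output coordinate side by side, as in Step 2, proves (i).

For (ii) we use Lusin's theorem [6, Theorem 17.12]: given a Borel probability measure on a Polish space, a Borel map into $\mathbb R^d$ has a continuous restriction to some compact set $E$ of measure at least $1-\varepsilon$. The space of lifetimes is Polish, being a countable disjoint union of Euclidean spaces. Applying (i) to this $E$ proves (ii). $\blacksquare$

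## B Appendix: Proofs of the Variants

In each case it suffices to prove part (i), since part (ii) follows as above.

### B.1 Shared coefficients (Proposition 1)

The network of Appendix A outputs $R(\mathbf x,s_1,\dots,s_M)$. Here $R$ is a fixed ReLU network, and $s_i=w_i\,a_i(\mathbf x)\geq 0$ is the output of the $i$th plastic synapse, whose feedback $b_i$ takes values in $[0,1]$. Let $K$ bound the number of examples on $E$, and let $0<\delta\le1$. We compute approximations $\tilde s_1,\dots,\tilde s_M$ in successive stages.

Stage $i$ receives the nonnegative vector

$$
\mathbf h=(\mathrm{ReLU}(\mathbf x),\mathrm{ReLU}(-\mathbf x),\tilde s_1,\dots,\tilde s_{i-1}).
$$

Fixed layers map it to $(a_i(\mathbf x),\delta\mathbf h)$. This enters a fully connected layer with $\alpha=1$, zero bias, initial matrix $\mathrm{diag}(0,\mathbf I)$ and feedback $(b_i(\mathbf y),\mathbf 0)$. Rows with zero feedback never change, so $\delta\mathbf h$ passes through intact, and a fixed layer then restores $\mathbf h$.

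The first row is $(w_i,\mathbf v)$, where $w_i$ evolves exactly as before, while $\mathbf v$ starts at $\mathbf 0$ and obeys

$$
\mathbf v\leftarrow(1-\lambda b_i^2)\,\mathbf v+\delta\, b_i\,\mathbf h .
$$

Suppose $\|\mathbf h\|_2\le H$ in every forward pass of every lifetime in $E$, under both rules. Then $\mathbf v\ge0$ and $\|\mathbf v\|_2\le K\delta H$. The first output $\tilde s_i=s_i+\delta\,\mathbf v\cdot\mathbf h$ thus satisfies

$$
0\le\tilde s_i-s_i\le KH^2\delta^2 .
$$

The inputs and the $s_i$ are bounded over all these passes, so induction on $i$ gives each stage a bound $H$ independent of $\delta$. Since $R$ is Lipschitz, $R(\mathbf x^\star,\tilde s_1,\dots,\tilde s_M)$ converges to the original prediction uniformly on $Z$ as $\delta\to0$. The original error has a maximum below $\varepsilon$ on the compact set $Z$, so a small $\delta$ suffices. $\blacksquare$

### B.2 Single-layer feedback (Proposition 2)

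Only the second case of Step 1 changes. Call an example *unbalanced* if its multiplicities in $z$ and $z'$ differ, and choose an unbalanced $(\mathbf p,\mathbf q)$ with $\|\mathbf q\|_2$ maximal. Every label $\mathbf y\ne\mathbf q$ of an unbalanced example satisfies $\mathbf q\cdot\mathbf y<\mathbf q\cdot\mathbf q$. For large $C$, the single unit

$$
u(\mathbf y)=\mathrm{ReLU}\big(1+C\,\mathbf q\cdot(\mathbf y-\mathbf q)\big)
$$

therefore equals $1$ at $\mathbf q$ and $0$ at all those labels.

Keep $a$ as before and take $b=tu$. As $t\to0$, the update $w\leftarrow(1-\lambda b^2)w+ab$ keeps $w$ nonnegative and $O(t)$ throughout both lifetimes. The final weight is thus

$$
w=t\sum_{k:\ \mathbf x_k=\mathbf p}u(\mathbf y_k)+O(t^2),
$$

and likewise for $w'$. In the difference of the two sums the balanced examples cancel, and the only unbalanced example that contributes is $(\mathbf p,\mathbf q)$. Hence $w-w'=(m-m')t+O(t^2)$, which is nonzero for small $t$. The predictions differ as before. $\blacksquare$

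### B.3 Order-dependent algorithms (Proposition 3)

We attach a time stamp to each input, as is done for transformers in [3], but let a synapse generate the stamps. Begin the network with a plastic synapse having initial weight $0$, $\alpha=1$, constant presynaptic activity $1$ and constant feedback $1/2$. After $k$ examples its output is $c_k=k/2$ under Hebb's rule and $c_k=2-2(3/4)^k$ under Oja's rule. Both sequences are strictly increasing.

Carry $\mathbf x$ alongside through fixed synapses. The later layers then see training inputs $(\mathbf x_k,c_{k-1})$ and test input $(\mathbf x^\star,c_K)$. The stamped lifetimes arising from $E$ under the two rules form a compact set $E'$.

Define $f'$ by sorting the examples by stamp, erasing all stamps and applying $f$, with $f'=0$ if two examples share a stamp. This map ignores order. Its restriction to $E'$ is continuous, because the examples there are already sorted. Taking the later layers to be the network that the theorem provides for $f'$ and $E'$ completes the proof. $\blacksquare$
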